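# Sleeve-Width in k Sweeps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sleeve-width of a matrix is twice the least max-norm error with which its entries can be written as $R_i+C_j$. Melkman and Shaham use it to judge coClusters of gene expression data. They compute it with the Diliberto-Straus algorithm, which alternately centers the rows and the columns.

We determine how slow this algorithm can be. For $n\ge4$ columns and $k\ge2$ steps, $n$ and $k$ not both even, the worst ratio of the width found to the sleeve-width is exactly
$$1+\frac1{n-1}\sum_{j=1}^{n-1}\cos^{2r}\frac{(2j-1)\pi}{2n-2},\qquad r=\Big\lfloor\frac{k-1}2\Big\rfloor .$$
Over matrices of all sizes it is $1+\binom{2r}{r}4^{-r}$, for every $k\ge2$. We also show that the stopping rule stated by Melkman and Shaham is false, and replace it by a sharp one.

We then consider all algorithms that see the matrix only through $k$ sweeps, the first over the rows. A sweep returns the row or column extremes of a bounded number of shifted copies of the matrix. On sufficiently large matrices no such algorithm, even a randomized one, guarantees a ratio below $k/(k-1)$. A deterministic algorithm with two copies per sweep attains this ratio.

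**General Terms:** Algorithms, Theory.

**Keywords:** coclustering, sleeve-width, Diliberto-Straus algorithm, lower bounds.

## 1. DESCRIPTION OF THE PROBLEM

Let $A$ be an $m\times n$ matrix of log-transformed expression levels, with a row for each gene and a column for each sample. If one regulator drives all the genes, $A_{ij}$ should be close to a sum $R_i+C_j$. Melkman and Shaham [12] judge a coCluster by its largest deviation from this model. We write $\|\cdot\|$ for the largest absolute value of an entry.

*Definition 1.* The *width* of a pair of profiles $R,C$ is $2\max_{i,j}|A_{ij}-R_i-C_j|$. The *sleeve-width* $sw(A)$ is the least width of any pair.

In [12] the sleeve-width is computed by the algorithm of Diliberto and Straus [4], the *DS-algorithm*. It starts from $E^{(0)}_{ij}=A_{ij}-R^{(0)}_i-C^{(0)}_j$. An odd step subtracts from each row the mean of its largest and smallest entries, and an even step does the same for the columns. If $E^{(k)}$ is the matrix after step $k$, the widths $2\|E^{(k)}\|$ are nonincreasing and tend to $sw(A)$. We ask how fast they do so, and how much faster any method of this kind could be.

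*Definition 2.* $\alpha_n(k)$ is the supremum of $2\|E^{(k)}\|/sw(A)$ over all matrices with $n$ columns and $sw(A)>0$, and over all initial profiles. We also set
$$s_n(r)=\frac1{n-1}\sum_{j=1}^{n-1}\cos^{2r}\frac{(2j-1)\pi}{2n-2}.$$

Section 2 proves that $\alpha_n(k)\le1+s_n(\lfloor(k-1)/2\rfloor)$ for $n\ge3$ and $k\ge2$. Subsection 3.1 constructs, for each $n\ge4$, one matrix that meets this bound at every step, unless $n$ and $k$ are both even. In that case it meets the bound of the following step, and we leave the exact value for general even $n,k$ open.

Theorem 4.2 of [12] asserts that three consecutive equal values of $\|E^{(k)}\|$ imply optimality. Subsection 3.2 shows that, with $n\ge3$ columns, $n$ equal values do not suffice, whereas $n+1$ do.

Section 4 defines a class of sweeping algorithms that contains the DS-algorithm, and proves that its best ratio over matrices of all sizes is $k/(k-1)$. Thus a guarantee of $1+\varepsilon$ on all matrices takes the DS-algorithm $(2/\pi+o(1))\varepsilon^{-2}$ sweeps, while $\lceil1/\varepsilon\rceil+1$ sweeps are necessary and sufficient within the class.

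**Table 1: Worst ratio after $k$ sweeps, over matrices of all sizes.**

| $k$ | 2 | 3 | 4 | 5 | 11 | 21 | 101 |
|---|---|---|---|---|---|---|---|
| DS-algorithm | 2 | 1.5 | 1.5 | 1.375 | 1.246 | 1.176 | 1.080 |
| best sweeping algorithm | 2 | 1.5 | 1.333 | 1.25 | 1.1 | 1.05 | 1.01 |

Convergence of the norms is due to Diliberto and Straus [4], and convergence of the iterates to Aumann [3]. The matrix version has also been studied as mid-range polish [15]. That convergence can be slow is known; see von Golitschek and Cheney [6] and Light and Cheney [11], which we have not been able to consult directly. We know of no earlier determination of the worst case.

The closest quantitative results known to us concern two related iterations. Schulman and Sinclair [13] study $L_\infty$ matrix balancing, of which the DS-algorithm is a special case. They bound the time that a two-phase variant needs to reduce the imbalance, tightly up to a logarithmic factor. Amir, Nazarov and Peres [1] find the order of the consensus time of midrange updates on an unweighted graph. They let a concave modulus of continuity evolve by the discrete heat equation, a device also familiar from parabolic equations [2]. Our Lemma 2.1 borrows this idea. Here the graph has diameter two, so the modulus has to control all simple paths, and the exact result depends on a separate treatment of the longest ones.

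In another direction, half the sleeve-width is a maximum cycle mean, so with free access to the entries it can be computed exactly in polynomial time [8]. Our algorithm in section 4 is an averaged, two-sided form of the value iteration in [8] and [14]. Lee and Ryu [10] give lower bounds for value iteration under a span condition on the iterates. Ours needs no such condition. It uses hidden layers of rapidly changing sizes, in the spirit of Karp, Upfal and Wigderson [9].

## 2. BOUNDING THE DS-ALGORITHM

### 2.1 The algorithm on a graph

View the rows and the columns as the two sides of a complete bipartite graph. For a row $i$ and a column $j$ set $g_{ij}=A_{ij}$ and $g_{ji}=-A_{ij}$. Encode profiles by $x_i=R_i$ and $x_j=-C_j$. The *residual* of the arc $(u,v)$ is
$$e_{uv}=g_{uv}+x_v-x_u=-e_{vu},$$
and the width is $2\max e_{uv}$. The sum of the residuals around a cycle does not depend on $x$. Hence

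$(*)$ if $|g|\le1$, and $g=1$ on all arcs of some cycle, then $sw(A)=2$.

For a vector $x$ on one side, define vectors on the other side by
$$(T^+x)_u=\max_v(g_{uv}+x_v),\qquad (T^-x)_u=\min_v(g_{uv}+x_v),\qquad T=\tfrac12(T^++T^-).$$
The DS-algorithm is the iteration $x^{(k)}=Tx^{(k-1)}$, with $x^{(0)}=-C^{(0)}$. The vector $x^{(k)}$ lives on the rows for odd $k$ and on the columns for even $k$. For $k\ge1$,
$$\|E^{(k)}\|=\tfrac12\max_u\,(T^+x^{(k-1)}-T^-x^{(k-1)})_u. \tag{1}$$

Subtracting optimal profiles from $A$ and from the initial profiles changes no $E^{(k)}$. After scaling we may therefore assume, when $sw(A)>0$, that $A$ is *normalized*: $sw(A)=2$ and $|g|\le1$. The ratio at step $k$ is then $\|E^{(k)}\|$. Give each arc the *cost* $c_{uv}=1-g_{uv}$. Then $c_{uv}\ge0$, $c_{uv}+c_{vu}=2$, and
$$2(Tx)_u=\max_b(x_b-c_{ub})+\min_a(x_a+c_{au}). \tag{2}$$

### 2.2 Gains along paths

Let $n\ge3$ and $N=2n-2$.

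*Definition 3.* A function $\psi$ on $\{0,\dots,N\}$ is *admissible* if it is concave, $\psi(N-\ell)=\psi(\ell)$, $\psi(0)=0$ and $\psi(2)\le2$. Set $H\psi(0)=H\psi(N)=0$, and $H\psi(\ell)=\frac12(\psi(\ell-1)+\psi(\ell+1))$ for $0<\ell<N$.

An admissible $\psi$ is nondecreasing up to its maximum at $n-1$. By concavity and symmetry,
$$\psi(n-1)-2\ \le\ \psi(n-3)=\psi(n+1)\ \le\ \psi(n-2)=\psi(n). \tag{3}$$

The function $H\psi$ is again admissible. Indeed, setting $\psi(-1)=\psi(N+1)=-\psi(1)$ keeps $\psi$ concave. Then $H\psi$ is the mean of two shifts of a concave function, it is symmetric, and $H\psi\le\psi$.

Let $W_t$ be a simple random walk started at $1$ and stopped at $0$ and $N$. Then $H^t\psi(1)=\mathbb E\,\psi(W_t)$.

*Definition 4.* Let $x$ be a vector on one side, and let $P$ be a walk from $a$ to $b$, both on that side. The *gain* of $P$ is $G_x(P)=x_b-x_a-c(P)$, where $c(P)$ is the total cost of its arcs. We call $x$ *$\psi$-bounded* if, for every $\ell$, each such simple path with $2\ell$ arcs has gain at most $\psi(\ell)$.

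A simple path between columns has $\ell\le n-1$, and one between rows has $\ell\le n$. By (1), $\|E^{(k)}\|-1$ is half the largest gain of a two-arc walk under $x^{(k-1)}$. A closed two-arc walk has gain $-2$. Therefore
$$\|E^{(k)}\|\le1+\tfrac12\psi(1)\quad\text{if }x^{(k-1)}\text{ is }\psi\text{-bounded}. \tag{4}$$

**LEMMA 2.1.** *Let $A$ be normalized and $\psi$ admissible. If $x$ is $\psi$-bounded, then $y=Tx$ is $H\psi$-bounded.*

PROOF. Let $P=(v_0,\dots,v_{2\ell})$, with $\ell\ge1$, be a simple path whose ends are on the side of $y$. Let $a$ attain the minimum in (2) for $u=v_0$, and let $b$ attain the maximum for $u=v_{2\ell}$. Then
$$2y_{v_{2\ell}}\le (x_b-c_{v_{2\ell}b})+(x_{v_{2\ell-1}}+c_{v_{2\ell-1}v_{2\ell}}),$$
$$2y_{v_0}\ge (x_{v_1}-c_{v_0v_1})+(x_a+c_{av_0}).$$
Put $P^+=(a,v_0,\dots,v_{2\ell},b)$ and $P^-=(v_1,\dots,v_{2\ell-1})$. Subtracting gives
$$2G_y(P)\le G_x(P^+)+G_x(P^-).$$
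We must bound the right side by $\psi(\ell+1)+\psi(\ell-1)$. Since $P^-$ is simple, it suffices to show $G_x(P^+)\le\psi(\ell+1)$, and we do so in all but the last subcase. Costs are nonnegative, so deleting a closed subwalk does not decrease the gain.

*Case 1: $\ell\le n-2$.* Delete closed subwalks from $P^+$ until it is simple. At most $2(\ell+1)$ arcs remain, and $\psi$ is nondecreasing up to $\ell+1$.

*Case 2: $\ell\in\{n-1,n\}$, and $a=v_1$ or $b=v_{2\ell-1}$.* Now $P^+$ contains a closed two-arc walk, of cost $2$. Delete it first, and then make the walk simple. This shows $G_x(P^+)\le\psi(n-1)-2$, which is at most $\psi(\ell+1)$ by (3).

In the remaining cases $a\ne v_1$ and $b\ne v_{2\ell-1}$.

*Case 3: $\ell=n-1$.* If $P^+$ is simple, its gain is at most $\psi(n)$. Otherwise it has a closed subwalk with at least four arcs. Deletions then leave a simple path with at most $2(n-2)$ arcs, and $G_x(P^+)\le\psi(n-2)=\psi(n)$.

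*Case 4: $\ell=n$.* Then $P$ visits all the columns, say in the order $z_1,\dots,z_n$. So $a=z_i$ with $i\ge2$, and $b=z_j$ with $j\le n-1$.

If $i\le j$, the part of $P$ from $z_i$ to $z_j$ has the same ends as $P^+$ and no greater cost. Hence $G_x(P^+)\le\psi(j-i)\le\psi(n-3)=\psi(n+1)$.

If $i>j$, we pair the four ends the other way. Let $Q$ be the part of $P$ from $z_1$ to $z_j$, and $Q'$ the part from $z_i$ to $z_n$. Then
$$G_x(P^+)+G_x(P^-)\le G_x(Q)+G_x(Q')\le\psi(j-1)+\psi(n-i).$$
The two arguments add up to at most $n-2$, so the smaller is at most $n-3$. The sum is therefore at most $\psi(n-3)+\psi(n-1)=\psi(n+1)+\psi(n-1)$. □

Let $\chi$ equal $1$ on $\{1,\dots,N-1\}$ and $0$ at $0$ and $N$. We claim that
$$H^t\chi(1)=s_n(\lceil t/2\rceil). \tag{5}$$
Put $\theta_j=j\pi/N$ for $0<j<N$. The function $\sin(\ell\theta_j)$ is an eigenvector of $H$ with eigenvalue $\cos\theta_j$. Its coefficient in $\chi$ is $\frac2N\cot(\theta_j/2)$ for odd $j$, and $0$ for even $j$. Hence
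$$H^t\chi(1)=\frac2N\sum_{j\text{ odd}}(1+\cos\theta_j)\cos^t\theta_j .$$
The odd powers cancel under $j\mapsto N-j$, which leaves (5).

**THEOREM 2.2.** *For $n\ge3$ and $k\ge2$, $\ \alpha_n(k)\le1+s_n(\lfloor(k-1)/2\rfloor)$.*

PROOF. Normalize $A$. Since $|g|\le1$, every entry of $x^{(1)}$ is within $1$ of $\frac12(\max x^{(0)}+\min x^{(0)})$. So $x^{(1)}$ is $2\chi$-bounded, and $2\chi$ is admissible. By Lemma 2.1, $x^{(k-1)}$ is $2H^{k-2}\chi$-bounded. Apply (4) and (5). □

## 3. THE SLOWEST MATRICES

### 3.1 Attaining the bound

Number the vertices $-1,0,\dots,2n-1$. The $n$ even ones are the columns, and the $n+1$ odd ones are the rows. Define a matrix $B$ by
$$g_{uv}=\begin{cases}+1&\text{if }v=u+1\text{ or }v\le u-3,\\-1&\text{if }v=u-1\text{ or }v\ge u+3.\end{cases}$$
The cycle $(-1,0,1,2,-1)$ and $(*)$ show that $B$ is normalized.

Given an admissible $\varphi\le1$, extend it by $\varphi(-\ell)=-\varphi(\ell)$, and write $[\varphi]_u=\varphi(u-n+1)$. The next lemma shows that on such vectors the DS-algorithm is exactly the operator $H$.

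**LEMMA 3.1.** *Let $n\ge3$, and let $\varphi\le1$ be admissible. If, for the matrix $B$, $x^{(k-1)}$ agrees with $[\varphi]$ on its side, then $x^{(k)}$ agrees with $[H\varphi]$ on its side, and*
$$\|E^{(k)}\|=\begin{cases}1+\varphi(1)&\text{if }n+k\text{ is odd},\\1+H\varphi(1)&\text{if }n+k\text{ is even}.\end{cases}$$

PROOF. The vector $x=x^{(k-1)}$ has values in $[-1,1]$. It is nondecreasing, because $\varphi$ is nondecreasing between $-(n-1)$ and $n-1$, and $\varphi(\pm n)=\varphi(\pm(n-2))$. Hence $g_{uv}+x_v$ is largest at the last $v$ with $g_{uv}=1$, and smallest at the first $v$ with $g_{uv}=-1$.

For $0\le u\le2n-2$ these vertices are $u+1$ and $u-1$. So $(Tx)_u=[H\varphi]_u$. With $d=u-n+1$, the contribution of $u$ to (1) is
$$1+\tfrac12(\varphi(d+1)-\varphi(d-1)). \tag{6}$$

For $u=-1$ the two vertices are $0$ and $2$. So $(Tx)_{-1}=(Tx)_1=[H\varphi]_1=[H\varphi]_{-1}$, and the contribution to (1) is at most $1$. The row $2n-1$ is symmetric.

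Expression (6) is even in $d$, and by concavity it is nonincreasing for $d\ge0$. Its maximum is thus at $d=0$ if the vertex $n-1$ is on the side being updated, which happens when $n+k$ is odd. Otherwise the maximum is at $d=1$. □

**THEOREM 3.2.** *Let $n\ge4$, and let $A_{uv}=B_{uv}+2\,\mathrm{sign}(v-n+1)$. Started from zero profiles, the DS-algorithm on $A$ has at step $k\ge2$ the ratio*
$$1+s_n(\lfloor(k-1)/2\rfloor)\ \text{ if }n\text{ or }k\text{ is odd},\qquad 1+s_n(k/2)\ \text{ if both are even}.$$
*In particular, Theorem 2.2 holds with equality if $n\ge4$ and $n$ or $k$ is odd.*

PROOF. This is the run on $B$ with $x^{(0)}_v=2\,\mathrm{sign}(v-n+1)$. The shifts are large enough that
$$x^{(1)}_u=\tfrac12\Big(\max_{v>n-1}g_{uv}+\min_{v<n-1}g_{uv}\Big).$$

Let $u>n-1$ be a row. The maximum is $1$: take $v=u+1$, or $v=2n-4>n-1$ if $u=2n-1$. The minimum is also $1$, since every column $v<n-1$ has $v\le u-3$. So $x^{(1)}_u=1$. By symmetry $x^{(1)}_u=-1$ for $u<n-1$, and $x^{(1)}_{n-1}=0$ if $n-1$ is a row.

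Thus $x^{(1)}$ agrees with $[\chi]$. By Lemma 3.1, $x^{(k-1)}$ agrees with $[H^{k-2}\chi]$. The ratio is therefore $1+H^{k-2}\chi(1)$ for odd $n+k$, and $1+H^{k-1}\chi(1)$ for even $n+k$. Now use (5). □

**COROLLARY 3.3.** *For every $k\ge2$, with $r=\lfloor(k-1)/2\rfloor$,*
$$\sup_n\alpha_n(k)=1+\binom{2r}{r}4^{-r}.$$

PROOF. By (5), $s_n(r)$ is the probability that a simple random walk from $1$ avoids $0$ and $N$ for $2r$ steps. The probability that it avoids $0$ is $\binom{2r}r4^{-r}$ [5, Chapter III]. This bounds $s_n(r)$, and equals it when $N>2r+1$. For the lower bound apply Theorem 3.2 with a large odd $n$. The upper bound extends to $n<3$, since duplicating a column does not affect the run. □

**Remark:** For fixed $n\ge4$, even or odd, the worst asymptotic factor by which the excess width shrinks per step is exactly $\cos(\pi/(2n-2))$. Averaging around a cycle of $n$ rows and $n$ columns has the factor $\cos(\pi/n)$, so for large $n$ the worst case is four times slower than the cycle. The synthetic data of [12] have $n=100$ columns. For that $n$, our matrix is still more than 1% above its sleeve-width after 5,500 steps.

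### 3.2 When to stop

Run the algorithm from zero profiles on
$$A=\begin{pmatrix}1&-1&1\\-3&3&1\\-1&-3&3\\-1&1&-1\end{pmatrix}.$$
The first step changes nothing, and the second leaves the middle column unchanged. So $\|E^{(0)}\|=\|E^{(1)}\|=\|E^{(2)}\|=3$, and the rule in Theorem 4.2 of [12] reports a sleeve-width of $6$. But $R=(1,1,-1,-1)$ and $C=(-2,0,2)$ have width $4$. The next theorem gives the correct waiting time.

**THEOREM 3.4.** *Let $A$ have $n\ge3$ columns. If $\|E^{(k)}\|=\|E^{(k+n)}\|$ for some $k\ge0$, then $2\|E^{(k)}\|=sw(A)$. On the other hand, there is an $(n+1)\times n$ matrix for which, from zero profiles,*
$$2\|E^{(0)}\|=\dots=2\|E^{(n-1)}\|=\frac n{n-1}\,sw(A)>0.$$

PROOF. Let $\tau(\ell)=\min(\ell,N-\ell)$. We have $\mathbb EW_t=1$, and the walk can first exceed $n-1$ at time $n-1$. Hence
$$H^t\tau(1)=1\ \text{ for }t\le n-2,\qquad H^{n-1}\tau(1)<1. \tag{7}$$

If $sw(A)=0$, then $E^{(2)}=0$ and the first claim is clear. Otherwise normalize $A$, and suppose that $\|E^{(k)}\|=\|E^{(k+n)}\|=1+\delta$ with $\delta>0$. Since $k+n\ge3$, Theorem 2.2 gives $\delta\le s_n(1)=\frac12$. So $2\delta\tau$ is admissible.

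Let $k'$ be the even member of $\{k-1,k\}$, so that $x^{(k')}$ is the column vector in use after step $k$. At that moment every arc satisfies $x_v-x_u-c_{uv}=e_{uv}-1\le\delta$. A simple path between columns has $\ell\le n-1$, so $x^{(k')}$ is $2\delta\tau$-bounded. By Lemma 2.1, (4) and (7),
$$\|E^{(k+n)}\|\le\|E^{(k'+n)}\|\le1+\delta H^{n-1}\tau(1)<1+\delta,$$
a contradiction.

For the second claim let $\varphi=\tau/(n-1)$ and $A_{uv}=B_{uv}+[\varphi]_v-[\varphi]_u$. This is the run on $B$ started from $[\varphi]$ on both sides. The functions $H\varphi$ and $\varphi$ differ only at $\pm(n-1)$, and these arguments belong to columns. So $E^{(1)}=E^{(0)}$.

For $1\le k\le n-1$, Lemma 3.1 gives $\|E^{(k)}\|=1+H^t\varphi(1)$, where $t=k-1$ if $n+k$ is odd and $t=k$ otherwise. In both cases $t\le n-2$, so the norm is $n/(n-1)$ by (7). □

## 4. THE BEST USE OF k SWEEPS

*Definition 5.* In a *sweep*, an algorithm names at most $b$ vectors $x$ on one side, and receives $T^+x$ and $T^-x$ for each. It is a *row sweep* if the answers are indexed by the rows. A *$(k,b)$-algorithm* makes $k$ sweeps, the first of them a row sweep, and has no other access to the entries of $A$. It may choose the vectors and the sides of later sweeps adaptively and at random. Its other computations are unrestricted.

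The first $k$ steps of the DS-algorithm form a $(k,1)$-algorithm.

### 4.1 The algorithm

**Algorithm AVERAGE**

1. $q\leftarrow k-1$; $f^0\leftarrow T^+0$, the vector of row maxima;
2. **for** $t\leftarrow1$ **to** $q$ **do** $f^t\leftarrow T^+f^{t-1}$ and $f^{-t}\leftarrow T^-f^{-(t-1)}$;
3. for each vertex $u$, let $x_u$ be the mean of the $q$ values $f^t_u$, $-q\le t\le q-1$, that are defined;
4. $w\leftarrow\frac1q\max_u(f^q_u-f^{-q}_u)$;
5. add $w/2$ to $x$ on the side of $f^q$, and **return** $x$ and $w$.

**Figure 1: A $(k,2)$-algorithm for the sleeve-width**

*Implementation note.* Each sweep computes one maximum and one minimum per row or column, as a DS step does. With running sums, the working memory is $O(m+n)$ numbers.

**THEOREM 4.1.** *For $k\ge2$ and every $A$, AVERAGE returns profiles of width at most $w$, and $sw(A)\le w\le\frac k{k-1}sw(A)$.*

PROOF. For $-q\le t<q$, $v$ on the side of $f^t$ and $u$ on the other side,
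$$g_{uv}+f^t_v\le f^{t+1}_u. \tag{8}$$
For $t\ge0$ this is the definition of $T^+$. For $t<0$ it follows from the definition of $T^-$ and $g_{vu}=-g_{uv}$.

Let $u$ be on the side of $f^q$ and $v$ on the other, and consider $x$ after line 3. Averaging (8) over $t=-q+1,-q+3,\dots,q-1$ gives $e_{uv}\le(f^q_u-f^{-q}_u)/q\le w$. Exchanging $u$ and $v$ and averaging over $t=-q,-q+2,\dots,q-2$ gives $e_{vu}\le0$. So $0\le e_{uv}\le w$, and after line 5 the width is at most $w$.

Subtracting optimal profiles from $A$ and from all the vectors leaves $w$ unchanged. It makes $|g|\le\lambda=sw(A)/2$. Then $f^0$ is within $\lambda$ of a constant, and by induction $f^{\pm t}$ is within $(t+1)\lambda$ of the same constant. Hence $qw\le2k\lambda$. □

### 4.2 Optimality of the algorithm

The next theorem shows that neither randomness nor a larger $b$ improves the ratio, whether the goal is the profiles or only the number $sw(A)$. The hard matrix is a shuffled block-triangular one, of which each sweep uncovers only one more layer.

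**THEOREM 4.2.** *Fix $k\ge2$, $b\ge1$ and $0<\gamma<1$. For all sufficiently large $n$, every $(k,b)$-algorithm has the following properties.*

1. *If it returns profiles, there is an $n\times n$ sign matrix with $sw(A)\le2(k-1)/k$ on which their width is at least $2$ with probability at least $1-\gamma$.*
2. *If it returns a number $w$, there is an $n\times n$ sign matrix on which $sw(A)\le w<\frac k{k-1}sw(A)$ has probability at most $\frac12+\gamma$.*

PROOF. Choose an integer $r$ with $(2bk+1)2^{-r}\le\gamma/4$. Set $\eta=\gamma/(8bkr)$ and $L=\lceil16bkr/\gamma\rceil$.

*The random matrix.* Each vertex $u$ independently receives a label, consisting of a uniform sign $\sigma_u$ and an independent level $h_u$. The level starts at $1$ for a column and at $2$ for a row. It is repeatedly raised by $2$, each time with probability $\eta$, until an attempt fails or the level is $k$ or $k+1$. Take $n$ so large that, with probability at least $1-\gamma/4$, each of the levels $k$ and $k+1$ has at least $L$ vertices. Set
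$$p_u=\sigma_u(k+1-h_u),\qquad g_{uv}=\mathrm{sign}(p_v-p_u).$$
Vertices on opposite sides have levels of different parity, and
$$g_{uv}=\sigma_v\quad\text{if }h_v<h_u. \tag{9}$$
The vector $x=-p/k$ has residuals $\mathrm{sign}(d)-d/k$, with $d$ odd and $|d|\le2k-1$. So $sw(A)\le2(k-1)/k$ always. By averaging, it suffices to analyze deterministic algorithms on this distribution, and for part 2 on one further distribution, defined below.

*Revealing the labels.* Initially all vertices are hidden. When the vectors of sweep $t$ have been named, mark for each of them the $r$ hidden vertices with the largest entries and the $r$ with the smallest. Break ties by index. If fewer than $r$ vertices of that side are hidden, mark them all. Then reveal the labels of the marked vertices, and of all vertices of level $t-1$.

The sweep *fails* if a marked vertex has level above $t$, if a top group of $r$ vertices has no sign $+$, or if a bottom group of $r$ vertices has no sign $-$.

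Suppose that sweeps $1,\dots,t$ do not fail. Then all revealed vertices have level at most $t$, and all hidden ones have level at least $t$. By (9), the revealed labels determine every entry that has a revealed end.

Now let $u$ and $v$ both be hidden, with $v$ on the side of a vector $x$ named in sweep $t$. There are marked vertices $v^+$ and $v^-$, of signs $+$ and $-$, with $x_{v^-}\le x_v\le x_{v^+}$. By (9),
$$g_{uv^-}+x_{v^-}\ \le\ g_{uv}+x_v\ \le\ g_{uv^+}+x_{v^+}.$$
So the answers are determined by the revealed labels. They also stay the same if entries between hidden vertices are replaced by arbitrary values in $[-1,1]$.

Consequently, if no earlier sweep has failed, the vectors of sweep $t$ depend only on the labels revealed before it. Given those, the hidden labels are independent, and each is conditioned only on having level at least $t-1$. A marked vertex thus has a uniform sign, and has level above $t$ with probability at most $\eta$. For $t=1$ this uses the fact that only columns are marked. The probability that some sweep fails is therefore at most $2bk(r\eta+2^{-r})$.

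Call the outcome *good* if no sweep fails and both top levels have at least $L$ vertices. This has probability at least $1-\frac34\gamma+2^{-r}$. In a good outcome all vertices of level $k+1$ stay hidden, and at most $2bkr$ of level $k$ are revealed.

*Part 1.* Condition on a good outcome, on the revealed labels, and on all the levels. The returned profiles are now fixed, while the hidden signs are independent and uniform. Fix a vertex $u$ of level $k+1$. At least $r$ vertices $v$ of level $k$ are hidden. For each of them, $e_{uv}$ is $\sigma_v$ plus a fixed number, so $|e_{uv}|\ge1$ with probability at least $\frac12$. The width is thus below $2$ with probability at most $2^{-r}$.

*Part 2.* Choose uniformly two vertices of level $k$ and two of level $k+1$. If there are too few, take any two rows and two columns. Obtain $A'$ by overwriting this block of $A$ with $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. By $(*)$, $sw(A')=2$.

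Given a good outcome, all four vertices stay hidden with probability at least $1-4bkr/L\ge1-\gamma/4$. In that event the algorithm receives the same answers on $A$ and $A'$, and returns the same $w$. But success requires $w<2$ on $A$, and $w\ge2$ on $A'$. So the two success probabilities add up to at most $1+\gamma$. □

### 4.3 Extensions

1. The upper bound of Corollary 3.3 also holds in the setting of [4], for a continuous function on a product of two compact spaces. Normalize with nearly optimal profiles. Define boundedness using all walks, and let $\psi$ be defined on all $\ell\ge0$. The inequality $2G_y(P)\le G_x(P^+)+G_x(P^-)$ then gives the induction with no case analysis.

2. An excess of order $1/k$ is also unavoidable for arbitrary algorithms that make $k$ passes over a stream of the nonzero entries with nearly linear memory. This follows from Theorem 5 of Guruswami and Onak [7]. It states that, for fixed $k$, deciding with probability $9/10$ in $k$ passes whether two vertices $s,t$ of a $\nu$-vertex graph are within distance $2k+2$ takes $\Omega(\nu^{1+1/(2k+2)}/\log^{3/2}\nu)$ bits.

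   Take $2k+1$ layers, each a copy of the vertex set, and one more vertex $o$. Draw an arc from $u$ in one layer to $v$ in the next if $u$ and $v$ are equal or adjacent. Here $o$ plays $s$ before the first layer and $t$ after the last. The odd layers are the rows. Set $g=1$ on arcs, $g=-1$ on their reversals, and $g=0$ elsewhere.

   If the distance is at most $2k+2$, there is a cycle, and $sw=2$ by $(*)$. Otherwise the digraph is acyclic, and the length $\pi_v$ of the longest path ending at $v$ is at most $4k+2$. Then $x=-\pi/(4k+3)$ shows that $sw\le2(4k+2)/(4k+3)$. So estimating the sleeve-width within a factor below $1+1/(4k+2)$ takes the same amount of memory, on matrices with $O(\nu)$ rows and columns.
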